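# Beyond the Spectral Window: One Round of Neighbor Pruning Preserves the Cores of Sparse Block Models up to Gains of Order $d/\log d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Neighbor Pruning (RNP) searches for communities by running saturated opinion dynamics from random opinions, then removing the links between agents who end on opposite sides. Its known guarantee against cutting through a community is spectral, and at degree $d$ it stops at gains of order $\sqrt d$. We show that on sparse random networks one round is safe up to nearly the square of this value. We consider stochastic block models on $N$ nodes with a fixed number of linear-size blocks, internal degrees of a fixed large order $d$, and no exact ties in the expected votes of the blocks. The gain $K$ must exceed a constant and satisfy $K\log K\le ad$ for a constant $a>0$, and the step size $h$ must be at most $1/K$. With probability $1-O(N^{-1/5})$, each block then adopts a single action within $O(h^{-1}\log N)$ steps and keeps it forever, apart from a fraction $e^{-ad}$ of the nodes determined by the graph alone. In particular, unbiased random opinions reach near-consensus on Erdős–Rényi graphs of large constant degree. The proof uses monotonicity to show that the dynamics must reach a state with clear vote margins and is insensitive to single links. An overlap-gap argument shows that such a process cannot divide a block. The result covers rounds run on the original graph, not the later rounds of the recursion.

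## I. Introduction

A community detection method should not invent communities. This is a particular concern for decentralized methods, since no agent can inspect a proposed cut and reject it. Sparse random graphs make the concern concrete: they contain many divisions that look cohesive to almost every node and are due to chance alone.

Couthures et al. [1], [2] introduced Recursive Neighbor Pruning (RNP). Agents display their opinion multiplied by a gain $K$ and clipped, follow the actions of their neighbors, and drop the links across which actions disagree. An isolated community is certified indivisible in [1] when $K\rho<1$, where $\rho$ is the largest modulus of a nontrivial eigenvalue of its random walk. Even for a large $d$-regular community, the Alon–Boppana bound [3] limits this condition to gains below about $\sqrt d/2$. The confinement and separation results of [1] allow larger gains, but they apply only once the opinions in a group have a common sign. The experiments of [1] show no over-segmentation outside the spectral window, and the behavior from typical opinions is left open.

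One should not expect to answer this question by excluding spurious equilibria. An Erdős–Rényi graph of large degree $d$ has bisections in which almost every node wins its local vote by about $0.35\sqrt d$ [4], and in dense random graphs every node can have a margin of this order [5]. (Both results involve numerical verification, and we do not use them.) A bisection of the second kind is a stable equilibrium once $K$ exceeds a constant multiple of $\sqrt d$. We therefore study which states the trajectories can reach.

*Related work.* Xing et al. [6] recover two communities from equilibria that bifurcate from the neutral state. Large gains are closer to majority dynamics, for which Benjamini et al. [7] conjectured near-consensus from unbiased opinions on random graphs of diverging degree. Goel and Sah [8] proved this for degrees at least $N^{\epsilon}$. There are also consensus results for zero-temperature dynamics on dense random graphs [9] and for biased opinions on trees [10]. We treat constant degree and zero bias. At the top of our range of gains, an agent is driven to a saturated action by a margin of order $\log d$ votes, while a random vote has a margin of order $\sqrt d$. Our rule is still not the majority rule, and we make no claim on the conjecture of [7].

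The closest work in method is that of Huang and Sellke [11]. Building on the overlap-gap method [12], they show that low-degree algorithms cannot find stable local optima of the Sherrington–Kirkpatrick model. Section IV-D follows their scheme: a conditional barrier at intermediate distances, a decorrelation estimate, and a correlation inequality along a reversible chain. We carry it out on sparse ferromagnetic graphs, for margins as small as order $\log d$. The other main task is to show that it applies to a deterministic dynamics run for a time that grows with $N$.

*Contributions.* Under the assumptions of Section II:

1. We show that within $h^{-1}\log N$ steps the dynamics reaches a state in which all but $O(N/K)$ agents are saturated, with a vote margin at least of order $d/K$.
2. We show that a random link changes the action vector by $O(\sqrt N)$ on average in the $1$-norm, uniformly in time.
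3. We deduce that, with high probability, a round on the original graph ends with a single action on the core of each block (Theorem 1).
4. We draw the consequences for repeated rounds on the original graph and for continuous time, and show that a logarithmic number of steps is necessary.

*Notation.* The all-ones vector is $\mathbf 1$ and the indicator of a set $S$ is $\mathbf 1_S$. We write $\|y\|_0$ for the number of nonzero entries of $y$, and $\mathrm{sat}(y)=\min(1,\max(-1,y))$. Logarithms are natural. Asymptotic notation refers to $N\to\infty$, and $N$ is always taken large. Hidden constants may depend on the model, $d$ and $K$, but not on the step size, the time, or the resampling rate of Section IV-D.

## II. Problem Setting and Model

### A. Sparse block models

The node set $\mathcal V=\{1,\dots,N\}$ is divided into a fixed number $m\ge1$ of blocks $\mathcal V_c$, with $|\mathcal V_c|/N\to\pi_c>0$. Let $c(i)$ be the block of $i$. Fix $d>0$ and a symmetric matrix $B\in[0,1]^{m\times m}$. In the graph $\mathcal G$, distinct nodes are linked independently with probability
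$$p_{ij}=dB_{c(i)c(j)}/N .$$
For a sign pattern $\sigma\in\{-1,1\}^m$, the expected vote in block $c$, in units of $d$, is
$$f_c(\sigma)=\sum_{c'}B_{cc'}\pi_{c'}\sigma_{c'} .$$
We call $\sigma$ *cohesive* if $\sigma_cf_c(\sigma)>0$ for every $c$.

**Assumption 1.** For all $c$ and $\sigma$, $B_{cc}>0$ and $f_c(\sigma)\ne0$.

This holds for almost every $B$. It holds for the Erdős–Rényi graph ($m=1$, $B=1$), and for two symmetric blocks when the internal link probability is positive and differs from the external one.

Let $A$ be the adjacency matrix, $d_i$ the degrees, $D=\mathrm{diag}(d_i)$ and $P=D^{-1}A$, with zero rows at isolated nodes. Write $\langle y,z\rangle_D=y^\top Dz$. Then $\|Py\|_D\le\|y\|_D$ and $|y^\top Ay|\le\|y\|_D^2$. Let $\bar A=(p_{ij})$, with the diagonal given by the same formula. This diagonal contributes at most $d$ in absolute value to $y^\top\bar Az$ when $y,z\in[-1,1]^N$.

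### B. Saturated opinion dynamics

As in [1], opinions $x(t)\in[-1,1]^N$ and actions $s(t)$ evolve by
$$x(t+1)=(1-h)x(t)+hPs(t),\qquad s_i(t)=\mathrm{sat}(Kx_i(t)).\tag{1}$$
The initial opinions are uniform on $[-1,1]$, independent of each other and of $\mathcal G$. The system is monotone: raising initial opinions cannot lower any later opinion.

**Assumption 2.** The numbers $d$ and $K$ do not depend on $N$, and
$$K\ge K_0,\qquad K\log K\le ad,\qquad 0<h\le 1/K .$$
Here $K_0$ is a sufficiently large constant and $a>0$ a sufficiently small one, both depending only on $(\pi,B)$.

Both assumptions hold throughout. To fix the order in which constants are chosen, take $b\in(0,1)$ with $\pi_c>b$ and $B_{cc}\ge b$ for all $c$, and set
$$\mu=\min\Big(b^2,\min_{c,\sigma}|f_c(\sigma)|\Big),\qquad \theta=\frac{\mu}{40},\qquad \varepsilon=\frac{b\theta^2}{32m},$$
$$\ell_0=\lceil 4(1+32m)/b\rceil,\qquad \Lambda=m(\ell_0+1)+2,$$
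$$\kappa=\frac\varepsilon8\sqrt{\frac{\varepsilon b}2},\qquad \eta=\Big(\frac{\kappa}{48}\Big)^2,\qquad M=\frac{64\Lambda\log(1/\eta)}{\eta}.$$
We then take $K_0$ large and $a$ small in terms of these constants. In particular, $d$ and $ad$ are as large as needed. Finally, put
$$\beta=28\sqrt a,\qquad n=\lceil N/K\rceil,\qquad g=d/K .$$
Note that $g\le dn/N\le2g$ and $\log K\le ag$.

## III. A Round of Recursive Neighbor Pruning

A round draws $x(0)$, performs $T_{\max}$ steps of (1), and marks for removal the links whose endpoints have actions of opposite signs. We describe its intermediate states as follows. Given a graph and $s\in[-1,1]^N$:

- a node $i$ is *firm* if $|s_i|=1$ and $s_i(As)_i\ge b^2g/4$;
- $s$ is *settled* if at most $\Lambda n$ nodes are not firm;
- $s$ is *mixed* if some block has at least $\varepsilon N$ entries equal to $1$ and at least $\varepsilon N$ entries equal to $-1$.

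A settled mixed state is the kind of state that would produce a false cut. We show that $s(t)$ is often settled, and that it is unlikely to be both settled and mixed. A settled state that is not mixed then leads to agreement within the blocks.

## IV. Theoretical Guarantees

We use Bernstein's inequality [13] in the following form. If $X$ is a sum of independent centered variables bounded by $2$ in absolute value, and $\mathrm{Var}\,X\le v$, then
$$\Pr\big(|X|>\sqrt{2v\omega}+2\omega\big)\le2e^{-\omega}.\tag{2}$$

### A. Link counts between large sets

**Lemma 1.** With probability $1-e^{-\Omega(N)}$, all $y,z\in[-1,1]^N$ satisfy the following two bounds. If $\|y\|_0\le k$ and $\|z\|_0\le\ell$ for integers $k,\ell\in[n,N]$, then
$$|y^\top(A-\bar A)z|\le\beta dk\ell/N.\tag{3}$$
If $\|y\|_0\le\alpha N$, then
$$|y^\top(A-\bar A)z|\le(6\sqrt{\alpha d}+14)N.\tag{4}$$
Bound (4) also holds when $d$ is replaced, in the model and in the bound, by any smaller value.

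*Proof.* By bilinearity, it suffices to treat entries in $\{0,\pm1\}$. Fix $k\le\ell$ with $\ell\ge n$, and let $L=\log(2eN/\ell)$. There are at most $e^{2\ell L}$ pairs $(y,z)$. For each of them, the sum
$$\sum_{i<j}(y_iz_j+y_jz_i)(A_{ij}-p_{ij})$$
has variance at most $2dk\ell/N$. Apply (2) with $\omega=3\ell L$, add the diagonal term, and take a union bound over $y,z,k,\ell$. Outside an event of probability $2N^2e^{-n}$,
$$|y^\top(A-\bar A)z|\le4\ell\sqrt{dkL/N}+7\ell L .$$
Taking $\ell=N$ gives (4), with no lower bound on $d$ needed. If $k\ge n$, then $L\le3\log K\le3a\,dk/N$, which gives (3). ∎

Call $i$ *regular* if $b^2d/2\le d_i\le2d$. Under (3), fewer than $n$ nodes satisfy $|((A-\bar A)\mathbf 1)_i|>\beta d$. Otherwise, the signs of $n$ such entries would form a vector $y$ violating (3) with $z=\mathbf 1$. Since $(\bar A\mathbf 1)_i\in[b^2d,d]$, fewer than $n$ nodes are irregular. Bound (3) also gives $W:=\sum_id_i\le2dN$.

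### B. Typical trajectories settle

The first step below uses an energy of Hopfield type [14]. The second is a quantitative form of the principle that monotone systems typically avoid unstable states [15].

**Proposition 1 (Settling).** Let $T=\lceil h^{-1}\log N\rceil$. With probability $1-O(N^{-1/2})$, $s(t)$ is settled for at least half of the times $t\in\{0,\dots,T-1\}$.

*Proof.* Fix a graph satisfying (3).

*Step 1: the residual $r(t)=Ps(t)-x(t)$ is usually small.* Let
$$\Phi(s)=\frac1{2K}\|s\|_D^2-\frac12s^\top As\in[-W/2,W].$$
Use primes for time $t+1$, and put $\delta=s'-s$. Expanding,
$$\Phi(s')-\Phi(s)=\langle\delta,s'/K-Ps\rangle_D-\frac1{2K}\|\delta\|_D^2-\frac12\delta^\top A\delta .$$
The definition of $\mathrm{sat}$ gives $\delta_is_i'/K\le\delta_ix_i'$ and $\delta_i(x_i'-x_i)\ge\delta_i^2/K$. Also $x'-Ps=-\frac{1-h}{h}(x'-x)$. Since $hK\le1$ and $h\le1/2$,
$$\Phi(s')-\Phi(s)\le-\Big(\frac1{hK}-\frac1{2K}-\frac12\Big)\|\delta\|_D^2\le-\frac{\|\delta\|_D^2}{4hK}.$$
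Hence $\sum_t\|\delta(t)\|_D^2\le6hKW$.

Next, $r'=(1-h)r+P\delta$, so convexity gives $\|r'\|_D^2\le(1-h)\|r\|_D^2+\|\delta\|_D^2/h$. Summing over time,
$$h\sum_t\|r(t)\|_D^2\le4W+6KW\le20KdN .$$
If more than $n$ regular nodes have $|r_i(t)|>1/(2K)$, then $\|r(t)\|_D^2\ge b^2dN/(8K^3)$. This happens at no more than $160K^4/(b^2h)$ times, which is at most $T/4$ for large $N$.

*Step 2: few nodes are usually unsaturated.* The opinion $x_i(t)$ is Lipschitz in $x(0)$ and strictly increasing in $x_i(0)$. So almost surely no opinion ever equals $\pm1/K$, and we may define
$$w(t)=\sum_j\big(1-x_j(0)^2\big)\frac{\partial x(t)}{\partial x_j(0)}\ \ge0 .$$
Let $\Delta(t)$ be the diagonal indicator matrix of the unsaturated nodes, those with $|x_i(t)|<1/K$. Then
$$w(t+1)=(1-h)w(t)+hKP\Delta(t)w(t).\tag{5}$$
Integration by parts gives, at every time,
$$\mathbb E\,w_i(t)=2\,\mathbb E\Big[x_i(t)\sum_jx_j(0)\Big]\le2\sqrt N.\tag{6}$$

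Let $Z_c(t)$ be the minimum of $\sum_{i\in S}w_i(t)$ over sets $S$ of $n$ regular nodes of $\mathcal V_c$. By (6) and Markov's inequality, $Z_c(T)<N^2$ with probability $1-O(N^{-1/2})$. If $Z_c(0)<1$, then at least $n/2$ nodes have $1-x_j(0)^2<2/n$. The expected number of such nodes is at most $2K$, so this has probability $O(1/N)$. We may therefore assume
$$0<Z_c(T)<N^2Z_c(0)\quad\text{for all }c.\tag{7}$$

By (5), $Z_c(t+1)\ge(1-h)Z_c(t)\ge e^{-2h}Z_c(t)$ at all times. Suppose that at time $t$ the block $\mathcal V_c$ has at least $(\ell_0+1)n$ unsaturated regular nodes. Among them we can choose a set $S'$ of $\ell_0n$ nodes with $w_j(t)\ge Z_c(t)/n$. For any set $S$ of $n$ regular nodes of $\mathcal V_c$, (3) gives
$$\sum_{i\in S}(P\Delta w)_i\ge\frac{Z_c(t)}{2dn}\,\mathbf 1_S^\top A\mathbf 1_{S'}\ge\frac{Z_c(t)}{2dn}\,(b-\beta)\frac{d\ell_0n^2}{N}\ge\frac{b\ell_0}{4K}Z_c(t).$$
At such a time, since $32mh\le1$,
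$$Z_c(t+1)\ge(1+32mh)Z_c(t)\ge e^{16mh}Z_c(t).$$
If there were at least $T/(4m)$ such times before $T$, we would have $Z_c(T)\ge e^{4hT-2hT}Z_c(0)\ge N^2Z_c(0)$, contradicting (7).

*Conclusion.* Discard the exceptional times of Step 1 and those of Step 2 for every block. At least $T/2$ times remain. At each of them, all but $n+n+m(\ell_0+1)n=\Lambda n$ nodes are regular, saturated, and satisfy $|r_i|\le1/(2K)$. Such a node has $s_i(As)_i\ge d_i/(2K)\ge b^2g/4$, so it is firm. ∎

### C. A single link has little influence

A Lipschitz estimate for (1) grows like $e^{Kht}$ and is useless at time $T$. Monotonicity controls the influence of initial opinions at all times, by the usual bound on the total influence of a monotone function [16]. The dynamics is not monotone in the links, however. We overcome this by comparing a link with small groups that keep their action forever, which a sparse random graph contains in abundance.

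Write $s^{H}(t)$ for the actions on a graph $H$, always from the same $x(0)$.

**Proposition 2 (Insensitivity).** Uniformly in $t$,
$$\sum_{u<v}p_{uv}\,\mathbb E\big\|s^{\mathcal G+uv}(t)-s^{\mathcal G-uv}(t)\big\|_1=O(N^{3/2}).\tag{8}$$

*Proof.* For a fixed graph $H'$, let $\Sigma=\sum_is_i^{H'}(t)$. Let $I_j(H')\ge0$ be the expected increase of $\Sigma$ when the initial opinion of $j$ is changed from $-|x_j(0)|$ to $|x_j(0)|$. Then
$$\sum_jI_j(H')=2\,\mathbb E\Big[\Sigma\sum_j\mathrm{sign}\,x_j(0)\Big]\le2N^{3/2}.\tag{9}$$

*Step 1: comparison.* A *cherry* is a connected component that is a path on three nodes. Let $H$ be a graph without the link $uv$. Take two distinct cherries of $H$ that avoid $u$ and $v$. Let $o,o'$ be their centers, $J$ their six nodes, and $H'=H+uo+vo'$.

On $H'$, suppose that the opinions in $J$ all start at or above $1/3$. Each leaf in $J$ then receives the average action $1$, and each center receives at least $1/3$. Since $K\ge3$, all of $J$ displays $1$ forever. This is a case of the confinement property [1, Prop. 3]. The same holds with signs reversed.

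Let $x^+$ and $x^-$ be two such trajectories on $H'$, with initial opinions $x(0)$ outside $J$. In $x^+$, each of $u$ and $v$ has one extra neighbor displaying $1$. Appending the value $1$ to a list of actions gives an average at least as large as appending any other action, or none. By induction on time, the trajectories on $H$ and on $H+uv$ both lie below $x^+$ outside $J$. Likewise, they lie above $x^-$. On $J$ they coincide with each other. Hence
$$\|s^{H+uv}(t)-s^H(t)\|_1\le\Sigma^+-\Sigma^-,$$
where $\Sigma^\pm$ is the value of $\Sigma$ along $x^\pm$.

The left side does not depend on the opinions in $J$. Let $\Gamma(H,u,v)$ be its expectation over $x(0)$. Start $x^\pm$ from $\pm|x_j(0)|$ on $J$, and restrict to the event that these six magnitudes are at least $1/3$, which has probability $(2/3)^6$. Change the six signs one at a time. Every increment of $\Sigma$ is nonnegative, and each pattern of the other five signs has probability $2^{-5}$. Thus
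$$\Gamma(H,u,v)\le(3/2)^6\,2^5\sum_{j\in J}I_j(H').\tag{10}$$

*Step 2: counting.* Write $\Pr(H)$ for $\Pr(\mathcal G=H)$. The left side of (8) is at most
$$\frac{2d}{N}\sum_H\ \sum_{u<v,\ uv\notin H}\Pr(H)\,\Gamma(H,u,v).\tag{11}$$
Since $d$ is fixed and $B_{cc}>0$, the number of cherries inside each block has mean at least $2\gamma N$ for some $\gamma>0$. Changing one pair changes this number by at most $2$, so its variance is $O(N)$ by the Efron–Stein inequality [13]. The graphs with fewer than $\gamma N$ cherries in some block thus have total probability $O(1/N)$. As $\Gamma\le2N$, they contribute $O(N)$ to (11).

For any other $H$, there are at least $(\gamma N-3)^2$ admissible pairs $(o,o')$ with $o\in\mathcal V_{c(u)}$ and $o'\in\mathcal V_{c(v)}$. Each satisfies $\Pr(H)\le(N/bd)^2\Pr(H')$. Averaging (10) over these pairs gives
$$\Pr(H)\,\Gamma(H,u,v)\le O(1)\sum_{o,o'}\Pr(H')\sum_{j\in J}I_j(H').$$

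Now sum over $(H,u,v)$. The nodes $o,o'$ have degree three in $H'$, so each triple $(H',o,o')$ arises at most nine times. For a node $o$ of degree three in $H'$, let $J_o$ consist of $o$ and its neighbors of degree one. These sets are disjoint, and $J\subseteq J_o\cup J_{o'}$. For fixed $H'$, (9) therefore gives
$$\sum_{o,o'}\ \sum_{j\in J_o\cup J_{o'}}I_j(H')\le2N\sum_jI_j(H')\le4N^{5/2}.$$
Since the probabilities $\Pr(H')$ sum to at most one, (11) is $O(N^{3/2})$. ∎

### D. The settled states that are reached do not divide a block

A *$\tau$-resampling* $\mathcal G'$ of $\mathcal G$ selects each pair independently with probability $\tau$ and redraws its state. It has the same law as $\mathcal G$, and we denote its adjacency matrix by $A'$. In the next two lemmas, $s\in[-1,1]^N$ is any function of $(\mathcal G,x(0))$.

The first lemma will force a settled state to move slowly as the graph is resampled. The second says that a mixed settled state must move by a definite amount once most pairs are redrawn.

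**Lemma 2 (Barrier).** Let $\tau\le M/K$. With probability $1-e^{-\Omega(N)}$, if $s$ is settled for $\mathcal G$, then no $s'$ settled for $\mathcal G'$ satisfies both
$$8\Lambda n\le\|s'-s\|_1\le10\Lambda n\quad\text{and}\quad\sum_c\big|\mathbf 1_{\mathcal V_c}^\top(s'-s)\big|\le\beta n.\tag{12}$$

*Proof.* Condition on $x(0)$ and on a graph $\mathcal G$ satisfying (3). Put
$$\nu=\big(A'-(1-\tau)A-\tau\bar A\big)s .$$
Fix $z\in\{0,\pm1\}^N$ with $\|z\|_0\le5\Lambda n$. Up to the diagonal term, $z^\top\nu$ is a sum of independent centered variables bounded by $2$. The conditional variance of $A'_{ij}$ is at most $\tau(A_{ij}+p_{ij})$. By (3), the total variance is at most
$$2\tau\sum_iz_i^2\big((A+\bar A)\mathbf 1\big)_i\le30\Lambda Mgn .$$
There are at most $e^{15\Lambda n\log K}$ such vectors $z$. Apply (2) with $\omega=16\Lambda n\log K\le16\Lambda agn$. With probability $1-e^{-\Omega(N)}$, all of them satisfy
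$$|z^\top\nu|\le C_1\sqrt a\,gn,\tag{13}$$
where $C_1$ depends only on $\Lambda$ and $M$. Assume from now on (13), and (3) for both graphs.

Suppose that $s$ and $s'$ are settled and satisfy (12). Let $y=s'-s$, and let $S$ be the set of nodes that are firm in both states with opposite actions. Then $2|S|\le\|y\|_1\le2|S|+4\Lambda n$. Hence $2\Lambda n\le|S|\le5\Lambda n$ and $\|y\|_0\le7\Lambda n$. Let $z$ equal $s'$ on $S$ and zero elsewhere. Firmness gives
$$z^\top(A's'-As)\ge|S|\,b^2g/2\ge\Lambda b^2gn.\tag{14}$$
On the other hand,
$$A's'-As=\bar Ay+(A'-\bar A)y-\tau(A-\bar A)s+\nu .$$
The second condition in (12) gives $|z^\top\bar Ay|\le10\Lambda\beta gn$. By (3),
$$|z^\top(A'-\bar A)y|\le140\Lambda^2\beta gn,\qquad \tau|z^\top(A-\bar A)s|\le5\Lambda M\beta gn .$$
Together with (13), these bound the left side of (14) by $C_2\sqrt a\,gn$, where $C_2$ depends only on $\Lambda$ and $M$. This contradicts (14) for small $a$. ∎

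**Lemma 3 (Displacement).** Let $\tau\ge1-\eta$. With probability $1-e^{-\Omega(N)}$, if $s$ is mixed and settled for $\mathcal G$, then every $s'$ settled for $\mathcal G'$ satisfies $\|s'-s\|_1>\eta N$.

*Proof.* Write $A'=A^{\rm old}+A^{\rm new}$, where $A^{\rm new}$ holds the links on redrawn pairs. These two matrices follow the block model with parameters $(1-\tau)d$ and $\tau d$, and $A^{\rm new}$ is independent of $(\mathcal G,x(0))$.

Condition on $(\mathcal G,x(0))$ with $s$ mixed. Choose, in one block $\mathcal V_c$, sets $U^+$ and $U^-$ of size $\lceil\varepsilon N\rceil$ on which $s$ equals $1$ and $-1$ respectively. For $i\in U^+$, let $X_i$ count the new links from $i$ to $U^-$. These are independent binomial variables with a common mean $\lambda\ge\varepsilon bd/2$.

Since $d$ is large, the Berry–Esseen theorem gives $\Pr(X_i\ge\lambda+\sqrt\lambda)\ge1/7$. So the set $S$ of nodes $i\in U^+$ with $X_i\ge\lambda+\sqrt\lambda$ has size at least $\varepsilon N/8$, with probability $1-e^{-\Omega(N)}$.

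Consider $\mathbf 1_S^\top(A^{\rm new}-\tau\bar A)s$. The pairs between $U^+$ and $U^-$ contribute at most $-|S|\sqrt\lambda\le-\kappa\sqrt d\,N$. The other pairs are independent of $S$. By (2), they and the diagonal contribute at most $N$, with probability $1-e^{-\Omega(N)}$.

We also discard the exponentially unlikely events that (4) fails for $A^{\rm old}$ or for $A'$. Put $F=(6\sqrt{\eta d}+14)N$. Applying (4) to $A^{\rm old}$ with $\alpha=1$ gives
$$\mathbf 1_S^\top(A'-\bar A)s\le-\kappa\sqrt d\,N+N+F.\tag{15}$$

Suppose that $s$ and $s'$ are settled and $\|s'-s\|_1\le\eta N$. Let $E$ be the set of nodes that are not firm in both states or have $s_i\ne s_i'$. Then $|E|\le2\Lambda n+\eta N/2\le\eta N$. By (4), replacing $s$ with $s'$ in (15) costs at most $2F$, and replacing $S$ with $S\setminus E$ costs at most $F$. Hence
$$\mathbf 1_{S\setminus E}^\top(A'-\bar A)s'\le(-\kappa\sqrt d/2+57)N<0 .$$
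The nodes of $S\setminus E$ are firm for $s'$ with action $1$, so $\mathbf 1_{S\setminus E}^\top A's'\ge0$. The vector $\bar As'$ is constant on $\mathcal V_c$, and this constant must therefore be positive. The same argument with $U^+$ and $U^-$ exchanged shows that it is negative, a contradiction. ∎

**Proposition 3 (No false split).** Uniformly in $t$, the probability that $s(t)$ is both settled and mixed is $O(N^{-1/5})$.

*Proof.* Divide $[-N,N]^m$ into $O(1)$ cubes of side at most $\beta n/m$, and fix one cube. Let $\mathcal S$ be the event that $s(t)$ is settled and mixed and its vector of block sums lies in this cube. It suffices to bound $p=\Pr(\mathcal S)$.

Let $\zeta=N^{-9/10}$. Starting from $\mathcal G_0=\mathcal G$, let $\mathcal G_{j+1}$ be a $\zeta$-resampling of $\mathcal G_j$, and keep $x(0)$ unchanged. The chain $(\mathcal G_j,x(0))$ is stationary and reversible. Write $s^j=s^{\mathcal G_j}(t)$. Call step $j$ *good* if both of its ends lie in $\mathcal S$ and $\|s^{j+1}-s^j\|_1\le n$.

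*Lower bound.* Given $x(0)$, the set of redrawn pairs and the states of the other pairs, $\mathcal G_0$ and $\mathcal G_1$ are independent with the same law. By Jensen's inequality, both ends of a step lie in $\mathcal S$ with probability at least $p^2$.

Redraw the pairs one at a time. Each intermediate graph has the law of $\mathcal G$, and the pair $uv$ changes with probability at most $2\zeta p_{uv}$, independently of the other pairs. Proposition 2 then gives $\mathbb E\|s^1-s^0\|_1=O(\zeta N^{3/2})$. By Markov's inequality, a step is good with probability at least $p^2-C_3N^{-2/5}$, for a constant $C_3\ge1$.

Suppose that $p^2\ge2C_3N^{-2/5}$, so that a step is good with probability at least $1/N$. Let $Q$ be the transition operator restricted to good steps. It is self-adjoint in $L^2$ of the stationary law. For even $k$, Jensen's inequality applied to its spectral measure gives
$$\Pr(\text{the first }k\text{ steps are good})=\langle1,Q^k1\rangle\ge\langle1,Q1\rangle^k\ge N^{-k}.\tag{16}$$
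Take $k=qq'$, where
$$q=\Big\lfloor\frac{M}{K\zeta}\Big\rfloor,\qquad q'=2\Big\lceil\frac{K\log(1/\eta)}{M}\Big\rceil .$$
Then $k=O(N^{9/10})$, and the probability in (16) is at least $e^{-o(N)}$.

*Upper bound.* Two graphs at most $q$ steps apart are related by a resampling of rate at most $M/K$. Since $k\zeta\ge\log(1/\eta)$, the graph $\mathcal G_k$ is a resampling of $\mathcal G_0$ of rate at least $1-\eta$. With probability $1-e^{-\Omega(N)}$, the conclusion of Lemma 2 holds for all pairs of the first kind among $\mathcal G_0,\dots,\mathcal G_k$, and that of Lemma 3 holds for $(\mathcal G_0,\mathcal G_k)$.

On this event, suppose that all $k$ steps are good. Split them into $q'$ stages of $q$ steps. Within a stage, the distance from the stage's first action vector starts at zero and changes by at most $n$ per step. All block sums lie in the same cube, so by Lemma 2 this distance avoids $[8\Lambda n,10\Lambda n]$. It therefore stays below $8\Lambda n$. Since $K\ge M$,
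$$\|s^k-s^0\|_1\le8\Lambda nq'\le8\Lambda\cdot\frac{2N}{K}\cdot\frac{4K\log(1/\eta)}{M}=\eta N,$$
which contradicts Lemma 3.

So the probability in (16) is at most $e^{-\Omega(N)}$, in conflict with the lower bound. Hence $p^2<2C_3N^{-2/5}$. ∎

### E. Agreement on the cores

Pendant groups such as those in Proposition 2 can disagree with their block forever, so some nodes must be set aside. We use a peeling construction of the kind introduced in [17].

Call a set *closed* if no node outside it has more than $\mu d/8$ neighbors in it. The *closure* of a set is obtained by adding such nodes until none remains. Let $X_0$ be the set of nodes $i$ whose number of neighbors in some block $\mathcal V_{c'}$ differs from $dB_{c(i)c'}\pi_{c'}$ by more than $\mu d/(8m)$. Let $\mathcal W$ be the complement of the closure of $X_0$. The *core* of block $c$ is $\mathcal W\cap\mathcal V_c$. It does not depend on $K$, $h$ or the opinions.

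**Lemma 4 (Cores).** With probability $1-O(1/N)$:

1. every set $S$ with $|S|\le\theta^2N/4$ spans at most $\theta d|S|$ links;
2. the closure of any set of size $k\le\theta^2N/8$ has size at most $2k$;
3. $|\mathcal W|\ge(1-e^{-ad})N$, and each core induces a connected subgraph.

*Proof.* A given set of size $k\le\theta^2N/4$ violates item 1 with probability at most
$$\Big(\frac{ek}{2\theta N}\Big)^{\theta dk}\le(k/N)^{\theta dk/2}.$$
As $\theta d\ge8$, the union bound is at most $\sum_k\big(e(k/N)^3\big)^k=O(1/N)$.

For item 2, let $k\ge1$. After $k$ additions we would have $2k$ nodes spanning more than $k\mu d/8=5\theta dk$ links, contrary to item 1.

By the Chernoff bound, a node lies in $X_0$ with probability at most $e^{-2ad}$. These events for two nodes share only one pair, so $\mathrm{Var}|X_0|=O(N)$. Thus $|X_0|\le2e^{-2ad}N$ with probability $1-O(1/N)$, and item 2 gives the bound on $|\mathcal W|$.

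A core node has at least $b^2d-\mu d/4\ge3\mu d/4$ neighbors in its own core. By item 1, every component of a core has more than $\theta^2N/4\ge n$ nodes. By (3), any two sets of this size in one block are joined by a link. So each core is connected. ∎

**Theorem 1 (One round preserves every core).** Let $(\pi,B)$ satisfy Assumption 1. There are constants $K_0,a,C>0$, depending only on $(\pi,B)$, with the following property. Fix $d$ and $K$ with $K\ge K_0$ and $K\log K\le ad$, and let $0<h\le1/K$. Run (1) on $\mathcal G$ from independent uniform opinions. With probability $1-O(N^{-1/5})$, uniformly in $h$, the cores are connected, $|\mathcal W|\ge(1-e^{-ad})N$, and there is a cohesive pattern $\sigma$ such that
$$s_i(t)=\sigma_{c(i)}\qquad\text{for all }i\in\mathcal W\text{ and all }t\ge Ch^{-1}\log N .$$

*Proof.* By Proposition 3 and Markov's inequality, with probability $1-O(N^{-1/5})$ the vector $s(t)$ is both settled and mixed at fewer than $T/2$ times $t<T$. Combined with Proposition 1, this gives a time $t_0<T$ at which $s(t_0)$ is settled and not mixed. We may also assume (3) and the conclusions of Lemma 4.

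For each $c$, choose $\sigma_c$ so that fewer than $\varepsilon N$ nodes of $\mathcal V_c$ display $-\sigma_c$ at time $t_0$. Call $i$ *aligned* when $s_i=\sigma_{c(i)}$. The set $Y_0$ of nodes not aligned at time $t_0$ satisfies
$$|Y_0|\le m\varepsilon N+\Lambda n\le2m\varepsilon N\le\theta^2N/16 .$$

*The pattern is cohesive.* Let $S$ be a set of $n$ firm aligned nodes of $\mathcal V_c$ at time $t_0$. By (3),
$$0<\sigma_c\mathbf 1_S^\top As(t_0)\le dn\big(\sigma_cf_c(\sigma)+4m\varepsilon+\beta+o(1)\big).$$
Since $4m\varepsilon+\beta\le\mu/2$ and $|f_c(\sigma)|\ge\mu$, this forces $\sigma_cf_c(\sigma)\ge\mu$.

Now let $i\in\mathcal W$ have at most $\mu d/8$ non-aligned neighbors in $\mathcal W$. It also has at most $\mu d/8$ neighbors outside $\mathcal W$, and $d_i\le2d$. Therefore
$$\sigma_{c(i)}(Ps)_i\ge\frac{\mu d-\mu d/8-2\cdot\mu d/4}{2d}\ge\frac\mu6\ge\frac2K.\tag{17}$$

*Alignment spreads to all of $\mathcal W$.* Let $Y_1$ be the closure of $Y_0$, so that $|Y_1|\le\theta^2N/8$. By (17) and induction on time, the nodes of $\mathcal W\setminus Y_1$ stay aligned from $t_0$ on.

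For $j\ge1$, let $Y_{j+1}$ be the set of nodes with more than $\mu d/8$ neighbors in $Y_j$. Since $Y_1$ is closed, these sets decrease. Lemma 4 gives $|Y_{j+1}|\,\mu d/8\le2\theta d|Y_j|$, that is, $|Y_{j+1}|\le\frac25|Y_j|$.

Suppose that $\mathcal W\setminus Y_j$ stays aligned from some time on. From then on, (17) holds at every $i\in\mathcal W\setminus Y_{j+1}$. After $k$ further steps,
$$\sigma_{c(i)}x_i\ge\mu/6-2(1-h)^k .$$
This is at least $\mu/12\ge1/K$ once $k\ge h^{-1}\log(24/\mu)$, so $\mathcal W\setminus Y_{j+1}$ stays aligned from that time on. Finally, $Y_j$ is empty for some $j\le2\log N$, which proves the claim. ∎

### F. Consequences for RNP

**Corollary 1.** Under the hypotheses of Theorem 1:

1. *No over-segmentation.* Run $R$ rounds on $\mathcal G$, each with $T_{\max}\ge Ch^{-1}\log N$, and then remove every link marked in any of them. With probability $1-O(RN^{-1/5})$, no link inside a core is removed, and each core lies in a single component.
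2. *Safe failure.* If $\pm\mathbf 1$ are the only cohesive patterns, then with probability $1-O(N^{-1/5})$ at least $(1-e^{-ad})N$ agents display one common action at all times $t\ge Ch^{-1}\log N$. This applies to the Erdős–Rényi graph of mean degree $d$.
3. *Continuous time.* Theorem 1 holds for $\dot x=Ps-x$ at all times $t\ge C\log N$.
4. *Horizon.* For each $t\le\log N/(4\log d)$, the mean action of every block is $o(1)$ with probability $1-o(1)$. So for fixed $h$ the order $\log N$ in Theorem 1 is optimal.

*Proof.* Item 1 is a union bound, since $\mathcal W$ depends only on $\mathcal G$. Item 2 is immediate.

For item 3, fix $N$ and take a sequence $h\to0$. The probability bound is uniform in $h$. By Fatou's lemma, with the same probability the conclusion holds for infinitely many of these $h$, and hence along a subsequence with a common $\sigma$. The Euler scheme converges to the flow at each time, and the inequalities $\sigma_{c(i)}x_i\ge1/K$ pass to the limit.

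For item 4, condition on $\mathcal G$. Each $s_i(t)$ has mean zero by symmetry, and actions at graph distance greater than $2t$ are independent. The expected number of ordered pairs within distance $2t$ is at most $N\sum_{k\le2t}d^k\le2N^{3/2}$. So each block sum has second moment at most $2N^{3/2}$, and Chebyshev's inequality concludes. ∎

## V. Limitations and Discussion

*Later rounds.* Once links have been removed, the graph no longer has independent links. We do not prove that the subsequent rounds of the recursion are safe.

*Safety and recovery.* Theorem 1 says that any cut of the cores runs along the planted blocks. It does not bound from below the probability that $\sigma$ is nonconstant, so it is not a recovery guarantee.

*Range of gains.* For $K\ge d_i$, one vote of margin among saturated neighbors already drives agent $i$ to saturation. Our range ends within a factor of order $\log d$ of this regime. The logarithm comes from the union bounds in Lemmas 1 and 2, and we do not know whether it is necessary.

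*Scope.* Proposition 2 relies on the small components of a sparse random graph, so regular graphs and growing degrees are not covered. The energy argument uses $hK\le1$, which excludes the default parameters of the experiments in [1]. The constants are not optimized, and the proof requires $\log N$ to be at least of order $K^4$.

## VI. Conclusion

On sparse block models without ties, and for steps $h\le1/K$, one round of RNP from uniform opinions preserves the core of every block with high probability, for all gains between a constant and order $d/\log d$. The spectral certificate stops at order $\sqrt d$. The larger range comes from a restriction on trajectories: the monotone dynamics must settle, and it depends too weakly on individual links to settle on a division created by chance. Extending this argument to pruned graphs and locating the gain at which it fails remain open.
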